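# An Elementary Consistency Proof for the Bayesian Nonparametric Estimator of Ex-post Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling high-frequency returns with similar variances can sharpen estimates of daily volatility. Griffin, Liu and Maheu pool by means of a Dirichlet process mixture and state that the posterior mean is consistent for integrated volatility. This paper gives a short, self-contained proof in the setting of their theorem: continuous prices observed without noise, a zero mean in the likelihood, vanishing gaps between observations, and an inverse-gamma base measure with shape above one and a scale that vanishes at least polynomially. The concentration parameter may be fixed or have a gamma prior. The proof holds the data fixed and rests on one inequality for the posterior number of clusters, a step missing from the original argument. An example shows that continuity of prices, which the original statement leaves implicit, cannot be dropped.

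Key words: consistency, Dirichlet process mixture, number of clusters, realized variance

## 1 Introduction

Realized variance (RV) is the benchmark measure of ex-post volatility, largely because its justification asks so little of the data. Without microstructure noise it converges to quadratic variation whatever the dynamics of volatility (Barndorff-Nielsen & Shephard 2002, Andersen et al. 2003). Griffin et al. (2021) proposed an estimator that groups intraday returns into clusters with a common variance, using a Dirichlet process mixture (DPM). Their Theorem 1 states that this estimator is also consistent.

Their argument writes the posterior mean as RV plus a sum of bias terms, one for each cluster.<sup>1</sup> It is brief, but two steps are missing. First, the number of clusters is controlled through its prior mean, although the bias is a posterior expectation. Second, each cluster variance is argued to vanish, although what is needed is that their sum vanishes. These steps matter because the bias is not small for every clustering, as Section 2.3 shows. We know of no other proof.

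Work on the posterior number of clusters does not supply these steps. Miller & Harrison (2014) and Ascolani et al. (2023) ask whether this number recovers the order of a finite mixture. The closest result is due to Ascolani (2026), who proves logarithmic growth for i.i.d. data from a finite location mixture, with a compact parameter space and a fixed, sufficiently large concentration parameter. That proof goes through a sharp lower bound on the marginal likelihood. Here returns may be dependent and heterogeneous, and the base measure changes with the sample size.

Our proof uses one observation. Once each intraday variance is known to lie in a given narrow bin, the likelihood is almost flat, so the clustering inside a bin is governed mainly by the prior. This simplifies the problem in two ways. First, returns can be treated as fixed numbers, and the price process enters only in the last lines. Second, no posterior contraction theory or asymptotic analysis of the marginal likelihood is needed. Jensen's inequality gives one bound on cluster counts, and two applications of that bound prove the theorem. The complete proof is longer than the original sketch because it includes the two missing steps.

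Several ingredients are borrowed. The split into RV and a bias is due to Griffin et al. (2021), and we rederive it in a shorter form. Independence across bins is the self-similarity of the Dirichlet process. Passing from prior to posterior through a bound on a likelihood ratio is a standard device. Both are covered by Ghosal & van der Vaart (2017).

Section 2 sets out the model and the estimator. Section 3 states the theorem and discusses its conditions, and Section 4 concludes. Proofs are collected in the Appendix.

## 2 Ex-post Variance Estimation with Pooling

We consider a single day and omit the day index.

### 2.1 High-frequency Returns

The log-price $p$ is a semimartingale on $[0,1]$, which is the only consequence of absence of arbitrage that we use. It is observed at deterministic or stopping times $0=\tau_0<\dots<\tau_n=1$. Let

$$r_i=p(\tau_i)-p(\tau_{i-1}),\qquad RV=\sum_{i=1}^n r_i^2. \tag{1}$$

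If $\max_i(\tau_i-\tau_{i-1})\to0$ almost surely, then $RV$ converges in probability to the quadratic variation of $p$ over $[0,1]$ (Protter 2005, Theorem II.22). For continuous $p$ this limit is the integrated volatility $IV$.

### 2.2 The DPM Model

The estimator is computed from the following model, which need not generate the data:

$$r_i\mid\sigma_i^2\overset{ind}{\sim}N(0,\sigma_i^2),\qquad \sigma_i^2\mid G\overset{iid}{\sim}G,\qquad G\mid M\sim \mathrm{DP}(M,G_0). \tag{2}$$

The base measure $G_0=\mathrm{IG}(\nu,s)$ has density proportional to $\psi^{-\nu-1}e^{-s/\psi}$. Its shape $\nu>1$ is fixed, its scale $s=s_n>0$ depends on $n$, and its mean is $s/(\nu-1)$. The concentration parameter $M$ is either a positive constant or has a gamma prior with fixed shape $a>0$ and rate $b>0$.

Ties among the $\sigma_i^2$ define a partition $\Pi$ of the returns into $K$ clusters. Cluster $k$ has variance $\psi_k$, size $m_k$ and sum of squared returns $S_k$. Given $M$, the joint prior of the partition and the cluster variances is

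$$\frac{1}{M^{(n)}}\prod_{k=1}^K (m_k-1)!\,M\,G_0(d\psi_k),\qquad M^{(n)}=\prod_{l=0}^{n-1}(M+l) \tag{3}$$

(Antoniak 1974, Lo 1984). This formula is the only property of the Dirichlet process that we need.

### 2.3 The Estimator

From here on, $E$ denotes posterior expectation given the returns. The estimator is $\hat V=E[V]$, where $V=\sum_i\sigma_i^2=\sum_k m_k\psi_k$.

By conjugacy, the posterior of $\psi_k$ given $\Pi$ is $\mathrm{IG}(\nu+m_k/2,\ s+S_k/2)$. Hence

$$\bar\psi_k\equiv E[\psi_k\mid\Pi]=\frac{2s+S_k}{m_k+2\nu-2},\qquad E[\psi_k^{-1}\mid\Pi]=\frac{m_k+2\nu}{2s+S_k}, \tag{4}$$

and in particular $\hat V$ is finite. The first equation says that $m_k\bar\psi_k-S_k=2s-2(\nu-1)\bar\psi_k$. Summing over $k$ and taking expectations gives

$$\hat V-RV=2s\,E[K]-2(\nu-1)\,E\Big[\sum_{k=1}^K\psi_k\Big]. \tag{5}$$

If every return forms its own cluster, then $E[V\mid\Pi]=(RV+2ns)/(2\nu-1)$, which in general has the wrong limit. A consistency proof therefore has to establish something about the posterior of $\Pi$.

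## 3 Consistency

Both terms on the right of (5) vanish when the returns are uniformly small and their sum of squares is bounded.

**Theorem 1.** *In model (2), let $\nu>1$, let $M$ be fixed or have a gamma prior, and let $s_n=O(n^{-\alpha})$ for some $\alpha>0$. Then the following hold as $n\to\infty$.*

*(i) For every triangular array of real numbers $r_1,\dots,r_n$ with $RV=O(1)$ and $\max_i|r_i|\to0$, we have $\hat V-RV\to0$.*

*(ii) If $p$ is a continuous semimartingale and $\max_i(\tau_i-\tau_{i-1})\to0$ almost surely, then $\hat V\to IV$ in probability.*

Sections 5.1 and 5.2 of the Appendix contain the proof.

Part (ii) is Theorem 1 of Griffin et al. (2021). As in their statement, $\alpha$ may be arbitrarily small, the sampling gaps may be irregular and shrink arbitrarily slowly, and volatility needs no smoothness.<sup>2</sup>

We have made explicit three conditions that their argument uses. The first is that "zero mean" sets the mean in the likelihood to zero, as in their conjugate calculation. The second is $\nu>1$, which their bound on the bias requires and their prior calibration guarantees. The third is continuity of the price, which enters when they let each intraday variance vanish with the sampling gap.

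Without continuity the statement is false. Section 5.3 gives a zero-mean martingale with one jump, and a sequence $s_n\le1/n$, for which $\hat V$ converges to neither integrated volatility nor quadratic variation. Jumps in volatility are allowed.

## 4 Conclusion

For continuous prices observed without noise, consistency of the zero-mean DPM estimator reduces to identity (5) and one bound on posterior cluster counts. The bound holds for every data set, so under the prior conditions of Theorem 1 the estimator shares the model-free character of RV. We have not treated an estimated intraday mean or the moving average estimators designed for microstructure noise.

## Notes

<sup>1</sup>Our comments refer to Section 8.4 of the September 2019 manuscript.

<sup>2</sup>Because the proof holds the data fixed, $s$ and $\nu$ may also be computed from the data. It suffices that, almost surely, $s=O(n^{-\alpha})$ and $\nu$ stays in a compact subset of $(1,\infty)$. All constants in the proof are uniform over such subsets.

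## 5 Appendix

### 5.1 Posterior Number of Clusters

Let $K(x)$ be the number of clusters with $\psi_k>x$. For $w>0$ define

$$\Phi(w)=\int_0^n\frac{w}{w+u}\,du=w\log\Big(1+\frac nw\Big).$$

The function $\Phi$ is increasing, and $\Phi(cw)\le c\,\Phi(w)$ for $c\ge1$. Since $1+n/w\le n(1+1/w)$, we also have

$$\Phi(w)\le 1+w\log n. \tag{6}$$

The usual approximation to the prior mean of $K$ is $\Phi(M)$. The following lemma is a posterior counterpart.

**Lemma 1.** *For any real $r_1,\dots,r_n$ and any $x,h\in(0,1]$,*

$$E[K(x)]\le 1+\frac2h\Big(\hat V+RV+\log\frac1x\Big)+E\bigg[\Phi\Big(M\int_x^\infty e^{h^2/\psi}\,G_0(d\psi)\Big)\bigg].$$

*Proof.* Cut $(x,\infty)$ into bins $I=(y,(1+h)y]$, where $y=x(1+h)^j$ for $j\ge0$. Let $\mathcal B$ record $M$ and the bin of each $\sigma_i^2$, with $(0,x]$ counted as one further bin. Both (3) and the likelihood factor over bins, so the bins are independent under the posterior given $\mathcal B$.

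Fix an occupied bin $I=(y,(1+h)y]$. Suppose it holds $n_I$ returns, with sum of squares $S_I$, in $K_I$ clusters. Put

$$\theta=MG_0(I),\qquad \lambda=\frac{h^2}{2y},\qquad w_I=M\int_I e^{h^2/\psi}\,G_0(d\psi).$$

Since $\psi\le2y$ on $I$, we have $\theta e^\lambda\le w_I$.

Summed over partitions and integrated over variances, the factors of (3) belonging to $I$ have total mass $\theta^{(n_I)}$. This is the normalization of (3) with $(\theta,n_I)$ in place of $(M,n)$. Weighting by $e^{\lambda K_I}$ changes the mass to $(\theta e^\lambda)^{(n_I)}$.

As $\psi$ ranges over $I$, the log-likelihood $-\frac12\log\psi-r_i^2/(2\psi)$ of one return varies by at most $h(y+r_i^2)/(2y)$. The log-likelihood of the whole bin therefore varies by at most $\lambda(n_Iy+S_I)/h$. Hence, by Jensen's inequality,

$$\lambda E[K_I\mid\mathcal B]\le\log E[e^{\lambda K_I}\mid\mathcal B]\le\lambda\,\frac{n_Iy+S_I}{h}+\sum_{l=0}^{n_I-1}\log\frac{\theta e^\lambda+l}{\theta+l}.$$

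The $l$th logarithm equals $\int_0^\lambda \theta e^u/(\theta e^u+l)\,du$, which is at most $\lambda w_I/(w_I+l)$. Divide by $\lambda$ and bound the terms with $l\ge1$ by an integral to get

$$E[K_I\mid\mathcal B]\le\frac{n_Iy+S_I}{h}+1+w_I\log\Big(1+\frac{n_I}{w_I}\Big). \tag{7}$$

Now sum (7) over the occupied bins in $(x,\infty)$.

- The first terms add to at most $(V+RV)/h$.
- The second terms count the occupied bins. Since $\log(1+h)\ge h/2$, at most $1+(2/h)\log(1/x)$ bins have $y<1$. At most $V\le V/h$ occupied bins have $y\ge1$.
- The third terms add to at most $\Phi(w)$, where $w$ is the sum of $w_I$ over all bins in $(x,\infty)$. This is concavity of the logarithm with weights $w_I/w$.

Taking expectations proves the lemma. ∎

### 5.2 Proof of Theorem 1

For part (i), we show that each term on the right of (5) tends to zero. Put $\delta=2s+\max_i r_i^2$, so that $\delta\to0$, and take $n\ge3$ large enough that $\delta\le1$.

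**The first term.** By Markov's inequality and (4),

$$E[K-K(s/n)]\le\frac sn\,E\Big[\sum_k\psi_k^{-1}\Big]\le\frac sn\,E\Big[\sum_k\frac{m_k+2\nu}{2s}\Big]\le\nu+\frac12 .$$

Apply Lemma 1 with $x=s/n$ and $h=s^{2/3}$. Under $G_0$, the precision $1/\psi$ is gamma with shape $\nu$ and rate $s$. The integral in the lemma is thus at most $(1-s^{1/3})^{-\nu}\equiv1+\eta$, where $\eta=O(s^{1/3})$. This gives

$$E[K]\le A+(1+\eta)E[\Phi(M)],\qquad A=\nu+\frac32+2s^{-2/3}\Big(\hat V+RV+\log\frac ns\Big). \tag{8}$$

We claim that $E[M]=O(A)$. For fixed $M$ this is immediate, since $A\ge1$. Under the gamma prior, (3) shows that the posterior density of $M$ given $\Pi$ is $q(M)\propto M^{a+K-1}e^{-bM}/M^{(n)}$, as in Escobar & West (1995). The function $Mq(M)$ vanishes at $0$ and $\infty$, so its derivative integrates to zero. Averaging this identity over $\Pi$ gives

$$a+E[K]=b\,E[M]+E\Big[\sum_{l=0}^{n-1}\frac{M}{M+l}\Big]\ge b\,E[M]+E[\Phi(M)].$$

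All terms are finite because $K\le n$. Combining this with (8) and (6),

$$b\,E[M]\le a+A+\eta\,\big(1+E[M]\log n\big).$$

Since $\eta\log n\to0$, the claim follows.

Now (8) and (6) give $E[K]=O(A\log n)$. The condition $s=O(n^{-\alpha})$ implies $s^{1/3}\log(n)\log(n/s)\to0$, so $sA\log n=o(1+\hat V)$. By (5),

$$\hat V\le RV+2s\,E[K]=O(1)+o(1+\hat V).$$

It follows that $\hat V$ is bounded, and then that $sA\log n\to0$. Thus

$$\hat V=O(1),\qquad s\,E[K]\to0,\qquad s\,E[M]\log n\to0. \tag{9}$$

**The second term.** By (4), $\bar\psi_k\le\delta$ and $E[\psi_k^{-1}\mid\Pi]\le3/\bar\psi_k$. Jensen's inequality gives

$$E[\min(\psi_k,\delta)\mid\Pi]\ge E\Big[\frac{1}{\psi_k^{-1}+\delta^{-1}}\Bigm|\Pi\Big]\ge\frac{1}{3/\bar\psi_k+1/\delta}\ge\frac{\bar\psi_k}{4}.$$

Also $\sum_k\min(\psi_k,\delta)=\int_0^\delta K(x)\,dx$. Apply Lemma 1 with $h=\sqrt x$, for which $e^{h^2/\psi}\le e$ when $\psi>x$. Using (6) and $\int_0^\infty G_0((x,\infty))\,dx=s/(\nu-1)$, we obtain

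$$\frac14E\Big[\sum_k\psi_k\Big]\le\int_0^\delta E[K(x)]\,dx\le\int_0^\delta\Big[2+\frac{2}{\sqrt x}\Big(\hat V+RV+\log\frac1x\Big)\Big]dx+\frac{e\,s\,E[M]\log n}{\nu-1}.$$

The right side tends to zero by (9) and $\delta\to0$. This proves (i).

**Part (ii).** Paths of $p$ are uniformly continuous on $[0,1]$, so $\max_i|r_i|\to0$ almost surely. Since $RV\to IV$ in probability, every subsequence has a further subsequence along which $RV\to IV$ almost surely. Along it, part (i) gives $\hat V\to IV$ almost surely. Hence $\hat V\to IV$ in probability. ∎

### 5.3 Inconsistency Under a Price Jump

Let $p$ equal zero before time $1/2$ and equal $Z$ from then on, where $Z=\pm1$ with equal probability. This is a zero-mean martingale with integrated volatility $0$ and quadratic variation $1$. On any grid, one return is $\pm1$ and the others are zero.

Fix $n$ and let $s\to0$. After $\psi_k$ is integrated out, the posterior weight of a partition depends on $s$ only through

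$$\prod_k s^\nu(s+S_k/2)^{-\nu-m_k/2}.$$

If the jump lies in a cluster of size $m$, this product has exact order $s^{\nu-(n-m)/2}$. There are finitely many partitions, so the posterior concentrates on those with $m=1$. By (4), $\hat V\to1/(2\nu-1)$ as $s\to0$.

We may therefore choose $s_n\le1/n$ so small that $|\hat V-1/(2\nu-1)|\le1/n$. Every hypothesis of Theorem 1(ii) other than continuity holds, yet $\hat V$ converges to a number strictly between $0$ and $1$.
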